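# Optimal rates for ε-fractional core stability in Hedonic Games

Claude

*Autonomous unpublished manuscript*

## Abstract

A partition of the agents of a Hedonic Game is ε-fractional core-stable if fewer than an ε-fraction of all coalitions block it. Fioravanti, Flammini, Kodric and Varricchio, who introduced this notion, showed that in simple fractional Hedonic Games with $n$ agents one can efficiently reach $\varepsilon=2^{-\Omega(n^{1/3})}$. We improve this to $2^{-\Omega(n/\log n)}$ with a deterministic polynomial-time algorithm. We also prove that a partition with $\varepsilon=2^{-\Omega(n)}$ always exists, which is optimal up to the constant in the exponent. Under the Small Set Expansion Hypothesis and $\mathrm{NP}\not\subseteq\mathrm{BPP}$, no polynomial-time algorithm attains this optimal rate. Both positive results hold, up to a factor λ, for all λ-bounded distributions, and the algorithm can learn the game from $O(\lambda n)$ sampled coalitions. For anonymous games, we show that the known exponent $n^{1/3}$ cannot be improved.

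## 1 Introduction

Hedonic Games (HGs) describe agents who must be divided into groups and who care only about the members of their own group. A partition is core-stable if no set of agents can all gain by leaving it together. This requirement often cannot be met. It can fail even in *simple fractional* HGs (simple FHGs), where every agent maximizes the proportion of her friends in her coalition [2].

Fioravanti, Flammini, Kodric and Varricchio [10] proposed to count the violations. They call a partition *ε-fractional core-stable* (ε-FC) if a random coalition blocks it with probability less than ε. Their theorem for simple FHGs [10, Theorem 5.1] gives an efficient algorithm with $\varepsilon=2^{-\Omega(n^{1/3})}$ under the uniform distribution. They obtain the same rate for anonymous HGs, in that case for every λ-bounded distribution with constant λ.

Their lower bounds in these settings are of order $2^{-n}$, which leaves the right exponent open for both classes. They also ask whether the result for simple FHGs extends to λ-bounded distributions.

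**Our Contribution.** We determine both exponents and answer this question positively. Under the uniform distribution, the worst-case values of ε are as follows.

| | Fioravanti et al. [10] | This paper |
|---|---|---|
| Simple FHGs, polynomial time | $2^{-\Omega(n^{1/3})}$ | $2^{-\Omega(n/\log n)}$ (Theorem 5.1) |
| Simple FHGs, existence | $2^{-\Omega(n^{1/3})}$ | $2^{-\Theta(n)}$ (Theorem 5.2) |
| Anonymous HGs | $2^{-\Omega(n^{1/3})}$ | $2^{-\Theta(n^{1/3})}$ (Proposition 4.2) |

Theorem 4.1 shows that, under complexity assumptions, some gap between the first two rows is unavoidable.

The analysis in [10] bounds the probability that one well-placed agent prefers a random coalition. We instead use the fact that *all* well-placed members of a blocking coalition must prefer it. After setting aside a small set of widely disliked agents, we can show that this joint event is exponentially unlikely in the number of well-placed agents.

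For the existence result, we treat coalitions as candidates in an election and choose a stable committee of constant size. We then make its members disjoint by random thinning.

## 2 Related Work

**Core stability and its relaxations.** Aziz et al. [2] introduced FHGs and exhibited a simple FHG with an empty core. Fanelli et al. [8] and Demeulemeester and Peters [6] study relaxations that restrict the size of a blocking coalition or require a large gain from its members. To our knowledge, the bounds of [10] are the best published ones on the fraction of blocking coalitions in the two classes considered here.

We reuse several ideas from [10]: counting "green" agents, matching agents who have few friends, deleting the non-friends of selected agents from a large coalition, and learning by linear algebra.

**PAC-stabilizability.** Sliwinski and Zick [14] initiated the study of stable partitions learned from sampled coalitions. Bounded distributions were brought into this setting in [9].

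**Stable committees.** Elkind et al. [7] asked for small sets of candidates that no outside candidate beats in the eyes of many voters. Such sets exist by a theorem of Jiang, Munagala and Wang [11], which builds on [5]. Better constants appear in [4]. We use the theorem of [11] as a black box.

## 3 Preliminaries

We write $[k]=\{1,\dots,k\}$, $\log$ for the binary logarithm, and $h$ for the binary entropy function. Throughout, $n$ is assumed to be sufficiently large.

### 3.1 Hedonic Games

There is a set $N$ of $n$ agents. Agent $i$ has a value $v_i(C)$ for each coalition $C\ni i$. In a partition $\pi$ she receives the value $v_i(\pi)$ of her own coalition. A non-empty set $C$ *blocks* $\pi$ if $v_i(C)>v_i(\pi)$ for all $i\in C$.

**Simple fractional Hedonic Games.** Each agent $i$ divides $N\setminus\{i\}$ into *friends* $F_i$ and *enemies* $E_i$. These relations need not be symmetric. Her value is $v_i(C)=|C\cap F_i|/|C|$. Equivalently, she minimizes the *cost*
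$$\kappa_i(C)=1-v_i(C)=\frac{1+|C\cap E_i|}{|C|}.$$
An agent is *sparse* if $|F_i|\le n/5$, and *dense* otherwise. A set of agents is *independent* if it contains no enemy of any of its members.

**Anonymous Hedonic Games.** In these games, $v_i(C)$ depends only on $i$ and $|C|$.

### 3.2 Fractional core, bounded distributions, and learning

**Definition 3.1** ([10]). A partition $\pi$ is *ε-FC* with respect to a distribution $\mathcal D$ on $2^N$ if $\Pr_{C\sim\mathcal D}[C\text{ blocks }\pi]<\varepsilon$.

We write $\beta(\pi)$ for this probability under the uniform distribution. A distribution is *λ-bounded* if the probabilities of any two sets differ by a factor of at most λ. In that case, every family $\mathcal F\subseteq 2^N$ satisfies
$$\frac{|\mathcal F|}{\lambda 2^n}\le \Pr_{C\sim \mathcal D}[C\in\mathcal F]\le\frac{\lambda|\mathcal F|}{2^n}.\tag{1}$$
When the preferences are unknown, the algorithm sees independent samples $C\sim\mathcal D$, each with the values $v_i(C)$ for $i\in C$.

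### 3.3 Probabilistic and combinatorial tools

We use three classical inequalities.

* **Chernoff.** A binomial variable with mean $\mu$ is at most $\mu/2$ with probability at most $e^{-\mu/8}$.
* **McDiarmid.** Let $f$ be a function of independent variables, and suppose that changing the $j$-th variable changes $f$ by at most $c_j$. Then $\Pr[f\le \mathbb Ef-t]\le\exp(-2t^2/\sum_jc_j^2)$.
* **Berry–Esseen.** Let $T$ be a sum of independent centered variables with values in $[-1,1]$, and let $s^2$ be its variance. Then $\Pr[T\ge xs]$ differs by at most $1/s$ from the probability that a standard normal variable is at least $x$.

We also need two combinatorial facts.

**Lemma 3.2.** If every agent of $A\subseteq N$ has fewer than $d$ enemies in $A$, then $A$ can be split into at most $2d$ independent sets in polynomial time.

*Proof.* Join two agents if one is an enemy of the other. Every subgraph has average degree below $2d$. Repeatedly remove a vertex of minimum degree, and color greedily in reverse order. ∎

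**Theorem 3.3** (Jiang, Munagala and Wang [11, Theorem 1]). Suppose that at most $n$ voters have weak orders over a finite set of candidates. For every integer $K\ge1$ there is a set of at most $K$ candidates such that, for every candidate $X$, at most $32n/K$ voters strictly prefer $X$ to all members of the set.

This is the case of their theorem in which candidates have unit weight and a voter judges a committee by her favorite member.

## 4 Impossibility results

We first identify the rates that cannot be achieved.

**Simple fractional Hedonic Games.** For all large $n$ there is a simple FHG with $n$ agents and an empty core (see [2] and the proof of [10, Proposition 4.1]). In such a game, every partition has $\beta(\pi)\ge2^{-n}$. Thus $2^{-\Omega(n)}$ is the best rate one can hope for.

The next theorem says that efficient algorithms cannot reach it. It assumes the Small Set Expansion Hypothesis (SSEH) of Raghavendra and Steurer [13], which we use only through a consequence due to Manurangsi [12].

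**Theorem 4.1.** Assume SSEH and $\mathrm{NP}\not\subseteq\mathrm{BPP}$, and let $c>0$ be any constant. No randomized polynomial-time algorithm finds, for every sufficiently large simple FHG and with probability at least $2/3$, a partition with $\beta(\pi)\le2^{-cn}$. This holds even when the preferences are given as input.

The proof is in Appendix A.

**Anonymous Hedonic Games.** For this class, the rate $2^{-\Omega(n^{1/3})}$ of [10, Theorem 6.1] is already optimal.

**Proposition 4.2.** For all large $n$ there is an anonymous HG in which every partition has $\beta(\pi)\ge2^{-6n^{1/3}}$.

*Proof.* We place a Condorcet cycle on the sizes just above $n/2$. Let $w=\lceil n^{2/3}\rceil$ and $s_r=\lfloor n/2\rfloor+r$ for $r\in[w]$, and read indices modulo $w$. Split $N$ into groups $N_1,\dots,N_w$ of size at most $\lceil n^{1/3}\rceil$. The agents of $N_g$ rank
$$s_g\succ s_{g-1}\succ\dots\succ s_{g-w+1}$$
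above all other sizes. Hence every agent outside $N_r$ prefers $s_{r+1}$ to $s_r$.

A partition has at most one coalition of size greater than $n/2$. If it has a coalition of some size $s_r$, take this $r$. Otherwise, take any $r$. In both cases, every subset of $N\setminus N_r$ of size $s=s_{r+1}$ blocks.

Let $n'=n-|N_r|$, so that $0<s-n'/2\le(1+o(1))n^{2/3}$. Since $h(\frac12+x)\ge1-4x^2$,
$$\beta(\pi)\ge2^{-n}\binom{n'}{s}\ge\frac{2^{n'h(s/n')-n}}{n'+1}\ge2^{-(5+o(1))n^{1/3}}.\qquad∎$$

## 5 Simple Fractional Hedonic Games

This section proves our two main results. The constants $c_1,c_2>0$ are absolute.

**Theorem 5.1.** A deterministic polynomial-time algorithm computes, for any simple FHG, a partition that is ε-FC with respect to every λ-bounded distribution, for every
$$\varepsilon\ge\lambda\,2^{-c_1n/\log n}.$$
If the preferences are unknown, the same guarantee holds with confidence $1-\delta$ after $O(\lambda(n+\log(1/\delta)))$ samples from a λ-bounded distribution.

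**Theorem 5.2.** Every simple FHG has a partition that is ε-FC with respect to every λ-bounded distribution, for every
$$\varepsilon\ge\lambda\,2^{-c_2n}.$$

By (1), the stability claims reduce to bounds on $\beta(\pi)$. From now on, a random set $C$ is uniform unless stated otherwise.

### 5.1 Computing a partition with $\varepsilon=2^{-\Omega(n/\log n)}$

We describe the algorithm, justify its steps in separate lemmas, and then combine them.

If at least half of the agents are sparse, a matching argument suffices. Otherwise, we set aside a small set $R$ and classify the dense agents by their number of enemies outside $R$. An agent with about $d$ such enemies should be placed among about $8n/d$ friends, since she then prefers $C$ only if $C$ contains unusually few of her enemies. We can do this for a constant fraction of any one class. Choosing a class costs the logarithmic factor.

> **Algorithm 1.**
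> 1. If necessary, recover the preferences from the samples (Lemma 5.3).
> 2. If at least $n/2$ agents are sparse, return the partition of Lemma 5.4.
> 3. Compute the set $R$ of Lemma 5.5, and let $d_i=|E_i\setminus R|$.
> 4. Divide the dense agents outside $R$ into the class $d_i<256$ and the classes $2^k\le d_i<2^{k+1}$ for $8\le k\le\log n$. Let $A$ be a largest class.
> 5. If $A$ is the first class, return the partition of Lemma 5.7 with $d=256$. Otherwise, return that of Lemma 5.8 with $d=2^k$.

We begin with learning, extending [10, Lemma 5.2] to bounded distributions.

**Lemma 5.3.** With confidence $1-\delta$, all preferences can be recovered in polynomial time from $m=\lceil8\lambda(n+4\ln(n/\delta))\rceil$ samples of a λ-bounded distribution.

*Proof.* Fix $i$. A sample $C\ni i$ reveals $|C\cap F_i|$, which gives a linear equation for the indicator vector of $F_i$ in $\mathbb R^{N\setminus\{i\}}$. A proper subspace contains at most half of the 0/1 vectors. So, until the system has full rank, at least a quarter of all sets $C$ would increase its rank. By (1), the next sample does so with probability at least $1/(4\lambda)$.

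The probability of not reaching full rank is therefore at most $\Pr[\mathrm{Bin}(m,1/(4\lambda))<n]$. This binomial has mean at least $2n+8\ln(n/\delta)$, so Chernoff's inequality bounds the probability by $\delta/n$. Take a union bound over $i$ and solve the systems. ∎

Adapting the terminology of [10], we call an agent *green* for $\pi$ if she belongs to no blocking coalition with size in $[2n/5,3n/5]$. By McDiarmid's inequality, $|C|$ lies outside this interval with probability at most $2e^{-n/50}$. Hence a partition with $g$ green agents satisfies
$$\beta(\pi)\le2e^{-n/50}+2^{-g}.\tag{2}$$
In all constructions below, unassigned agents form singletons.

**Lemma 5.4.** If at least $n/2$ agents are sparse, a partition with at least $n/10$ green agents can be found in polynomial time.

*Proof.* Take a maximal family of disjoint pairs $\{i,j\}$ with $i$ sparse and $j\in F_i$. If there are at least $n/10$ pairs, use them as coalitions. Each such $i$ has value $1/2$, while $v_i(C)\le1/2$ whenever $|C|\ge2n/5$. So she is green.

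Otherwise, the union $B$ of the pairs has fewer than $n/5$ agents. At least $3n/10$ sparse agents lie outside $B$, and by maximality all their friends lie in $B$. Form one coalition from $B$ and $\lfloor n/5\rfloor$ of these agents. Each of the added agents has all her friends in a coalition of size at most $2n/5$, so she is green. ∎

The next lemma selects $R$. Its proof is a variant of the simultaneous eating procedure of Bogomolnaia and Moulin [3].

**Lemma 5.5.** In polynomial time one can compute a set $R$ with $|R|\le n/20$ and weights $w_{ij}\ge0$, with $w_{ij}=0$ for $j\notin E_i$, that satisfy the following. Here $d_i=|E_i\setminus R|$.

1. For every $j$, we have $\sum_iw_{ij}\le21$.
2. If $d_i\ge1$, then $\sum_jw_{ij}=1$, and $w_{ij}\le1/d_i$ for all $j$.

*Proof.* Start with $R=\emptyset$ and zero weights, and run $n$ rounds. In a round, every agent $i$ with $E_i\setminus R\ne\emptyset$ adds $1/(n|E_i\setminus R|)$ to $w_{ij}$ for each $j\in E_i\setminus R$. At the end of the round, every $j$ whose *load* $\sum_iw_{ij}$ is at least 20 joins $R$.

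The total weight is at most $n$, so $|R|\le n/20$. A load grows by at most 1 per round and stops growing once it reaches 20. This gives the first property.

If $d_i\ge1$ at the end, then $|E_i\setminus R|\ge d_i\ge 1$ in every round. So in each round $i$ distributes exactly $1/n$ in total, and at most $1/(nd_i)$ to any one agent. This gives the second property.

All weights have the common denominator $n\cdot n!$, so the computation takes polynomial time. ∎

We fix $R$ and the numbers $d_i$ for the rest of the section. The following estimate is used in both main theorems. Its strength depends only on $|G|$, however small the $d_i$ are and however the enemy sets overlap.

**Lemma 5.6.** Let $G$ be a non-empty set of agents with $d_i\ge1$. With probability at least $1-e^{-|G|/5632}$, at least $|G|/16$ agents $i\in G\cap C$ satisfy $|C\cap E_i|>d_i/8$.

*Proof.* Let $x_j$ be the indicator of $j\in C$, and put
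$$y_i=\sum_jw_{ij}x_j\in[0,1],\qquad f=\sum_{i\in G}x_iy_i.$$
Since $w_{ii}=0$, we have $\mathbb Ef=|G|/4$. Changing $x_j$ changes $f$ by at most
$$c_j=\mathbf 1[j\in G]+\sum_{i\in G}w_{ij}\le22.$$
Moreover $\sum_jc_j=2|G|$, so $\sum_jc_j^2\le44|G|$. By McDiarmid's inequality, $f>3|G|/16$ with probability at least $1-e^{-|G|/5632}$.

The terms with $y_i\le1/8$ contribute at most $|G|/8$ to $f$. So on this event at least $|G|/16$ agents of $G\cap C$ have $y_i>1/8$. For each of them, $|C\cap E_i|\ge d_iy_i>d_i/8$. ∎

We now build the partitions, starting with agents who have few enemies outside $R$.

**Lemma 5.7.** Let $d\ge1$ be an integer, and let $A\subseteq N\setminus R$ consist of agents with $d_i<d$. A partition with at least $\lfloor|A|/(4d)\rfloor$ green agents can be found in polynomial time.

*Proof.* By Lemma 3.2, we can find an independent set $I\subseteq A$ of size $\lfloor|A|/(4d)\rfloor$. Form the coalition $K=N\setminus(R\cup\bigcup_{i\in I}E_i)$. It contains $I$, and $|K|\ge n-n/20-n/4>3n/5$. Each $i\in I$ has cost $1/|K|$, which no smaller coalition can improve. ∎

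**Lemma 5.8.** Let $d\ge256$ be an integer, and let $A\subseteq N\setminus R$ be a non-empty set of dense agents with $d\le d_i<2d$. A partition with $\beta(\pi)\le\exp(-|A|/(3\cdot10^7))$ can be found in polynomial time.

*Proof.* Put
$$t=\Big\lceil\frac{|A|}{8d}\Big\rceil,\qquad r=\Big\lfloor\frac d{200}\Big\rfloor,\qquad s=\Big\lceil\frac{8n}d\Big\rceil.$$
Since $256\le d\le n$, we have $r\ge d/400$, $t\le s\le 9n/d$, and $rs<n/20$.

Split $A$ into at most $4d$ independent sets by Lemma 3.2. Cut these into blocks of size at most $t$, using at most $4d+|A|/t\le12d$ blocks in total. Keep the $r$ largest blocks, or all of them if there are fewer. Their union $G$ satisfies $|G|\ge r|A|/(12d)\ge|A|/4800$.

We claim that the members of each block $I$ have more than $n/5$ common friends. If $|I|=1$, this holds because the agent is dense. If $|I|\ge2$, then $t\ge2$, and hence $t\le|A|/(4d)\le n/(4d)$. The number of agents who are not common friends is then at most
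$$|R|+\sum_{i\in I}(1+d_i)\le \frac n{20}+2dt\le\frac{11n}{20},$$
which proves the claim.

Extend each kept block, in turn, to a coalition of size $s$ by adding common friends who lie outside $G$ and have not yet been used. This is always possible, because at most $rs<n/20$ agents are ever unavailable. Every $i\in G$ now has cost $1/s\le d/(8n)$.

If $C$ blocks, then every $i\in G\cap C$ satisfies $|C\cap E_i|<|C|/s\le d_i/8$. By Lemma 5.6, this has probability at most $e^{-|G|/5632}\le\exp(-|A|/(3\cdot10^7))$. ∎

*Proof of Theorem 5.1.* If Algorithm 1 stops in step 2, then $\beta(\pi)\le2^{-\Omega(n)}$ by (2). Otherwise, at least $n/2-n/20\ge2n/5$ dense agents lie outside $R$. There are at most $\log n$ classes, so $|A|\ge2n/(5\log n)$. Either Lemma 5.7 together with (2), or Lemma 5.8, gives $\beta(\pi)\le2^{-\Omega(n/\log n)}$. Inequality (1) and Lemma 5.3 complete the proof. ∎

### 5.2 Existence of a partition with $\varepsilon=2^{-\Omega(n)}$

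To remove the logarithm, we must serve all classes at once. Theorem 3.3 provides constantly many coalitions such that any given $C$ is preferred to all of them by only a few agents. These coalitions overlap, so we thin them at random. With constant probability, thinning improves the composition of an agent's favorite coalition. We then resample a small part of the random choices, which separates the question of who benefits from the question of who is a member.

Fix the constants
$$q=40961,\qquad p=1/q,\qquad D=40000\,q,\qquad \eta=2^{-21}.$$
Until the final proof, assume that $A$ is a set of at least $n/5$ dense agents with $d_i\ge8D$.

**The committee.** Call a set $X\subseteq N$ *mixed* for $i\in A$ if it contains $i$, at least $D$ friends of $i$, and at least $D$ enemies of $i$. For large $n$, the set $N$ is mixed for every $i\in A$.

Consider the election with voters $A$ and candidates $2^N$. Voter $i$ ranks her mixed sets by $v_i$ and ties all other sets in last place. Apply Theorem 3.3 with $K=q-1$, and add copies of $N$ to obtain a list $X_1,\dots,X_q$ that includes $N$.

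Let $k(i)$ be the index of a favorite set of $i$ in this list. This set is mixed for $i$. Put $u_i=v_i(X_{k(i)})$. For every $C\subseteq N$, the set
$$B(C)=\{i\in A: C\text{ is mixed for }i\text{ and }v_i(C)>u_i\}$$
satisfies
$$|B(C)|\le\frac{32n}{q-1}=\frac n{1280}.\tag{3}$$

**Thinning.** A labeling $\omega\in[q]^N$ defines the disjoint sets $\{j\in X_k:\omega_j=k\}$ for $k\in[q]$. Let $\pi_\omega$ consist of the non-empty ones, together with singletons for the remaining agents. For $i\in A$, put $a_{ij}=\mathbf 1[j\in F_i]-u_i$ and
$$T_i(\omega)=\sum_{j\in X_{k(i)}\setminus\{i\}}a_{ij}\big(\mathbf 1[\omega_j=k(i)]-p\big).$$
Let $s_i$ be the standard deviation of $T_i(\omega)$ for uniform $\omega$.

**Lemma 5.9.** The following hold for every $i\in A$.

1. If $\omega_i=k(i)$ and $T_i(\omega)\ge1$, then $v_i(\pi_\omega)\ge u_i$.
2. We have $s_i\ge100$, and $\Pr[T_i(\omega)\ge s_i/2]\ge1/4$ for uniform $\omega$.

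*Proof.* By the definition of $u_i$, we have $\sum_{j\in X_{k(i)}}a_{ij}=0$. Also $a_{ii}=-u_i$. If $\omega_i=k(i)$, the coalition of $i$ is $K=\{j\in X_{k(i)}:\omega_j=k(i)\}$, and
$$|K|\,(v_i(K)-u_i)=\sum_{j\in K}a_{ij}=-u_i+T_i(\omega)+pu_i\ge T_i(\omega)-1.$$
This proves the first statement.

Since $X_{k(i)}$ is mixed for $i$,
$$s_i^2\ge p(1-p)\,D\big((1-u_i)^2+u_i^2\big)\ge pD/4=10^4.$$
A standard normal variable exceeds $1/2$ with probability greater than $0.3$. The Berry–Esseen inequality now gives $\Pr[T_i\ge s_i/2]\ge0.3-0.01$. ∎

**Resampling.** Draw $\omega$ uniformly. Select each agent independently with probability $\eta$, and give each selected agent a fresh uniform label. Call the resulting labeling $\omega'$. Define
$$\begin{aligned}
Z&=\{i\in A:T_i(\omega)\ge s_i/2\},\\
J&=\{i\in A: i\text{ is selected and her fresh label is }k(i)\},\\
W&=\{i\in J:|T_i(\omega')-T_i(\omega)|>s_i/4\}.
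\end{aligned}$$
The set $J$ is independent of $\omega$, and it contains each agent of $A$ independently with probability $\eta p$. Every $i\in(Z\cap J)\setminus W$ has $\omega'_i=k(i)$ and $T_i(\omega')\ge s_i/4\ge1$. By Lemma 5.9,
$$v_i(\pi_{\omega'})\ge u_i\qquad\text{for all }i\in(Z\cap J)\setminus W.\tag{4}$$

**Lemma 5.10.** The event $\mathcal G=\{|Z|\ge n/40\text{ and }|W|\le448\eta^2pn\}$ has probability at least $1/14$.

*Proof.* We have $\mathbb E|Z|\ge|A|/4$ and $|Z|\le|A|$. Hence $|Z|\ge|A|/8\ge n/40$ with probability at least $1/7$.

The difference $T_i(\omega')-T_i(\omega)$ is a sum of independent centered terms, with total variance $2\eta s_i^2$. By Chebyshev's inequality, its absolute value exceeds $s_i/4$ with probability at most $32\eta$. It involves only agents other than $i$, so it is independent of the event $i\in J$. Therefore $\mathbb E|W|\le32\eta^2pn$. By Markov's inequality, the bound on $|W|$ fails with probability at most $1/14$. ∎

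**Lemma 5.11.** Let $C$ be uniform and independent of all the choices above. Then
$$\Pr[\mathcal G\text{ holds and }C\text{ blocks }\pi_{\omega'}]\le2^{-\Omega(n)}.$$

*Proof.* Let
$$Y=\{i\in Z:C\text{ is mixed for }i\}\setminus B(C).$$
This set depends only on $\omega$ and $C$. Every $i\in Y$ belongs to $C$ and has $v_i(C)\le u_i$.

First, condition on any $\omega$ with $|Z|\ge n/40$, and apply Lemma 5.6 to $Z$. Except with probability $2^{-\Omega(n)}$, at least $n/640$ agents of $Z\cap C$ have more than $d_i/8\ge D$ enemies in $C$. By Chernoff's inequality, except with probability $ne^{-n/80}$, every dense agent has at least $n/20\ge D$ friends in $C$. Together with (3), this gives $|Y|\ge n/1280$ except with probability $2^{-\Omega(n)}$.

Next, condition on any $\omega$ and $C$ with $|Y|\ge n/1280$. Then $|Y\cap J|$ is binomial with mean at least $\eta pn/1280$. By Chernoff's inequality, except with probability $2^{-\Omega(n)}$,
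$$|Y\cap J|>\frac{\eta pn}{2560}>448\eta^2pn.$$

If this inequality and $\mathcal G$ both hold, there is an agent $i\in(Y\cap J)\setminus W$. She belongs to $C$, and (4) gives $v_i(\pi_{\omega'})\ge u_i\ge v_i(C)$. So $C$ does not block. ∎

*Proof of Theorem 5.2.* If at least $n/2$ agents are sparse, use Lemma 5.4 and (2). Otherwise, at least $2n/5$ dense agents lie outside $R$. If at least $n/5$ of them have $d_i<8D$, use Lemma 5.7 with the constant $d=8D$, and then (2).

In the remaining case there is a set $A$ as assumed above. By Lemmas 5.10 and 5.11,
$$\mathbb E[\beta(\pi_{\omega'})\mid\mathcal G]\le14\cdot2^{-\Omega(n)}.$$
So in every case some partition has $\beta(\pi)\le2^{-\Omega(n)}$. The theorem follows from (1). ∎

## 6 Conclusions and Future Work

The smallest fraction of blocking coalitions that can always be guaranteed is $2^{-\Theta(n)}$ in simple FHGs and $2^{-\Theta(n^{1/3})}$ in anonymous HGs. The two classes, which previously had bounds of the same order, are thus separated. For simple FHGs, a polynomial-time algorithm comes within a logarithmic factor of the optimal exponent, also when it must learn from a bounded distribution.

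**Limitations.** Our results are asymptotic. The constants $c_1$ and $c_2$ are very small, and we have not tried to optimize them. Theorem 4.1 is conditional. It excludes a linear exponent, but does not show that $n/\log n$ is the best exponent attainable in polynomial time.

**Future directions.** It would be interesting to close this remaining computational gap. Our reduction uses asymmetric friendships, so a linear exponent may still be efficiently attainable in symmetric games.

## A Impossibility results – proof of Theorem 4.1

We build a game in which a hidden set of agents lowers the cost of almost everyone. A partition that does not expose a set of this kind gives a low cost to very few agents, and is then blocked by many coalitions.

We rely on two published results.

**Bicliques** [12, Lemma 9]. Under SSEH, for every $\xi>0$, it is NP-hard to distinguish the following cases for a bipartite graph with sides $V_1,V_2$ of size $\ell$.

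* YES: there is a complete bipartite subgraph with at least $(1/2-\xi)\ell$ vertices on each side.
* NO: there is none with at least $\xi\ell$ vertices on each side.

**Expanders** [1, Theorem 1.3]. For every fixed even $\Delta\ge4$ and all large $n$, one can construct in polynomial time a $\Delta$-regular graph $\Gamma$ on $n$ vertices whose nontrivial eigenvalues have absolute value at most $3\sqrt\Delta$.

Write $\Gamma(i)$ for the neighborhood of $i$. Applying the adjacency matrix to the centered indicator vector of a set $U$ gives
$$\sum_i\Big(|\Gamma(i)\cap U|-\frac{\Delta|U|}n\Big)^2\le9\Delta|U|.\tag{5}$$

**Parameters.** Suppose that an algorithm as in Theorem 4.1 exists. We may assume $c<1$. Choose the following constants in order.

* Let $b,t$ be positive integers with $1/b\le c/4$ and $(2/3)^t\le c/4$. Put $\gamma=3^{-t}/(2b)$.
* Let $\eta\le\gamma/10$ be the reciprocal of a positive integer, with $h(3\eta)<c/2$. Put $m=\eta^{-2}$.
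* Let $\Delta_1$ be an even multiple of $1/\eta$ with $\Delta_1^{1/3}\ge144m/(\gamma^2\eta)$. Put $\Delta_{k+1}=\Delta_k^4$ for $k<m$.
* Put $\xi=\eta/(t\Delta_m)$, so that $\xi\le1/6$.
* Let $\tau\ge8\Delta_m^2/\gamma$ be a multiple of $\Delta_m$. Take it large enough that the assumed algorithm, and the expander construction for each $\Delta_k$, work for all $n\ge\tau$.

Given a biclique instance with parameter $\xi$, let $P=V_1^t$ and $Q=V_2^t$. We say that $x\in P$ and $y\in Q$ *conflict* if $x_r$ and $y_r$ are non-adjacent for every $r\in[t]$. The *density* of a subset is its relative size.

**Lemma A.1.** In the YES case, there are $P_0\subseteq P$ of density at least $1-c/4$ and $Q_0\subseteq Q$ of density at least $3^{-t}$ with no conflict between them. In the NO case, any $P'\subseteq P$ and $Q'\subseteq Q$ of density at least $t\xi$ contain a conflicting pair.

*Proof.* In the YES case, take a biclique with sides $L_1,L_2$ of density at least $1/3$. Let $P_0$ consist of the tuples with some coordinate in $L_1$, and let $Q_0=L_2^t$.

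In the NO case, keep $\xi$ fixed and use induction on $t$. The case $t=1$ is the assumption. For $t>1$, at least a $\xi$-fraction of the first coordinates have a fiber in $P'$ of density at least $(t-1)\xi$. Indeed, otherwise $P'$ would have density below $\xi+(t-1)\xi$. The same holds for $Q'$. Choose two such first coordinates that are non-adjacent, and apply the induction hypothesis to their fibers. ∎

**The game.** Let $N=[b]\times[m]\times P\times Q\times[\tau]$, so that $n$ is polynomial in $\ell$. An agent is a *helper* if her first coordinate is 1. Her next three coordinates are her *level*, her *$P$-type* and her *$Q$-type*.

For each $k\in[m]$, divide the agents of level $k$ into *groups* of size $\eta\Delta_k$. Also construct an expander $\Gamma_k$ of degree $\Delta_k$ on all of $N$. The enemies of an agent $i$ of level $k$ are:

* the non-helpers in $\Gamma_k(i)$;
* the other members of her group;
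* the helpers $j\ne i$ whose $Q$-type conflicts with her $P$-type.

All other agents are her friends.

Fix a partition $\pi$. An agent $i$ of level $k$ is *lucky* if her cost in $\pi$ is at most $(1-\gamma/2)\Delta_k/n$. If her coalition $K$ has size $\sigma n$, this means
$$1+|K\cap E_i|\le(1-\gamma/2)\,\sigma\Delta_k.\tag{6}$$

For $K\in\pi$, let $P(K)$ be the set of $P$-types of its lucky members. Let $Q(K)$ be the set of $Q$-types held by more than $\Delta_m$ helpers in $K$. By (6), there is no conflict between $P(K)$ and $Q(K)$.

Call $K$ *revealing* if both $P(K)$ and $Q(K)$ have density at least $t\xi$. This can be tested in polynomial time. By Lemma A.1, it never happens in the NO case.

**Lemma A.2.** If no coalition of $\pi$ is revealing, then at most $2\eta n$ agents are lucky.

*Proof.* We show that each $K\in\pi$ has at most $2\eta|K|$ lucky members. Let $\sigma=|K|/n$. By (6), we may assume $\sigma\ge1/\Delta_m$.

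Suppose first that $K$ contains at least $\gamma|K|/4\ge\gamma n/(4\Delta_m)$ helpers. The types outside $Q(K)$ account for at most $\Delta_m|Q|\le\Delta_mn/\tau\le\gamma n/(8\Delta_m)$ of them. Each $Q$-type is held by $n/|Q|$ agents, so $Q(K)$ has density at least $\gamma/(8\Delta_m)\ge t\xi$. As $K$ is not revealing, $P(K)$ has density below $t\xi$. Hence $K$ has at most $t\xi n=\eta n/\Delta_m\le\eta|K|$ lucky members.

Now suppose that the set $U$ of non-helpers in $K$ has size at least $(1-\gamma/4)|K|$. There are three kinds of levels $k$.

*Levels with $\sigma<1/\Delta_k$.* By (6), these have no lucky agent in $K$.

*Levels with $1/\Delta_k\le\sigma\le\Delta_k^{-1/3}$.* There is at most one such level, because $\Delta_{k+1}^{-1/3}<1/\Delta_k$. It has $n/(m\eta\Delta_k)$ groups. By (6), a group that contains a lucky member of $K$ has at most $\sigma\Delta_k$ members in $K$. So this level contributes at most $\sigma n/(m\eta)=\eta|K|$ lucky members.

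*Levels with $\sigma>\Delta_k^{-1/3}$.* A lucky member $i$ has $|\Gamma_k(i)\cap U|\le(1-\gamma/2)\sigma\Delta_k$, whereas $\Delta_k|U|/n\ge(1-\gamma/4)\sigma\Delta_k$. By (5), the number of such agents is at most
$$\frac{9\Delta_k|K|}{(\gamma\sigma\Delta_k/4)^2}\le\frac{144|K|}{\gamma^2\Delta_k^{1/3}}\le\frac{\eta|K|}m.$$

Summing over the levels proves the claim. ∎

**Lemma A.3.** In the YES case, if at most $2\eta n$ agents are lucky, then $\beta(\pi)>2^{-cn}$.

*Proof.* Take $P_0,Q_0$ from Lemma A.1. Let $M$ be the set of non-helpers with $P$-type in $P_0$. Let $H$ be the set of helpers with $P$-type in $P_0$ and $Q$-type in $Q_0$. Then $|M|\ge(1-c/2)n$ and $|H|\ge\gamma n$.

Fix any $U\subseteq M$. Call an agent $i$ of level $k$ *exceptional* if $|\Gamma_k(i)\cap U|>\Delta_k(|U|/n+\eta)$. By (5), at most $9mn/(\eta^2\Delta_1)\le\eta n$ agents are exceptional. Let $C_U$ be obtained from $U\cup H$ by deleting all lucky and all exceptional agents. Then
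$$|C_U|\ge|U|+(\gamma-3\eta)n>0.$$
Since $\eta\le\gamma/10$, this gives
$$|U|+2\eta n\le|C_U|-\gamma n/2\le(1-\gamma/2)|C_U|.$$

Let $i\in C_U$ have level $k$. No helper in $C_U$ has a $Q$-type that conflicts with her $P$-type. Her group, including herself, has $\eta\Delta_k$ members. As she is not exceptional,
$$\kappa_i(C_U)\le\frac{\Delta_k}{n}\cdot\frac{|U|+2\eta n}{|C_U|}\le(1-\gamma/2)\frac{\Delta_k}n.$$
She is not lucky, so she strictly prefers $C_U$ to her coalition in $\pi$. Thus $C_U$ blocks.

The set $U$ is determined by $C_U$ together with the at most $3\eta n$ deleted agents. So each coalition arises from at most $2^{h(3\eta)n}$ sets $U$. The number of blocking coalitions is therefore at least $2^{(1-c/2-h(3\eta))n}>2^{(1-c)n}$. ∎

*Proof of Theorem 4.1.* Run the assumed algorithm on the game, and answer YES exactly when its output contains a revealing coalition. In the NO case, this never happens. In the YES case, Lemmas A.2 and A.3 show that it happens whenever $\beta(\pi)\le2^{-cn}$, hence with probability at least $2/3$. This solves an NP-hard problem in randomized polynomial time, contradicting $\mathrm{NP}\not\subseteq\mathrm{BPP}$. ∎
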